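\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Data}{\mathcal D_n}
\newcommand{\sC}{\mathcal C}
\newcommand{\sE}{\mathcal E}
\newcommand{\sI}{\mathcal I}
\newcommand{\sN}{\mathcal N}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Gam}{\operatorname{Gam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\bn}{\mathbf n}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Posterior Contraction for Complementary Log-Log Ordinal Regression with Any Number of Categories}
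\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the number of categories $K$ affects Bayesian nonparametric ordinal regression with the complementary log-log link. Alam and Linero (2025) showed that, with $K$ and the true cutpoints fixed, a sum-of-trees posterior contracts in total variation at the rate $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+D_0)}$. We prove a contraction theorem that is uniform over $K$ and over the cutpoints, provided that no single category carries almost all of the probability. Under their cutpoint prior, and with the probability of the last category bounded below, the total variation rate is $\epsilon_n+\sqrt{K/n}$, whose dependence on $K$ is minimax optimal. The regression function and the conditional distribution function contract at the faster rate $\epsilon_n+K/n$. A matching posterior lower bound shows that the term $K/n$ is a real bias caused by the prior. Dividing the prior shape parameter by $K$ removes it: both functions then contract at the rate $\epsilon_n$ for every $K$, including $K\gg n$, with no condition on the last category. The results cover the log-gamma leaf priors used in computation, as well as Gaussian process priors.
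\end{abstract}

\section{Introduction}

Ordinal regression models are often applied to outcomes with many levels, such as summed questionnaire scores, counts, event times recorded in days, and rounded continuous measurements \citep{james,li}. In such problems the number of categories $K$ can be comparable to the sample size $n$, and most cutpoints are informed by very few observations.

\citet{alam} introduced the proportional hazards ordinal BART (PHOBART) model. It combines the complementary log-log link, independent log-gamma priors that determine the cutpoints, and a Bayesian additive regression trees prior \citep[BART,][]{chipman} on the regression function $r$. Building on \citet{jeong}, their Theorem 3 gives contraction in total variation at the rate $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+D_0)}$ when the true function is $\alpha$-H\"older in $D_0$ coordinates. It assumes that $K$ and the true cutpoints are fixed and that the leaves are Gaussian. The proof follows \citet{ggv} and pays $\log n$ for each cutpoint, so it cannot retain the rate $\epsilon_n$ once $K\gg n\epsilon_n^2/\log n$. Moreover, no argument that passes through total variation can improve on $\sqrt{K/n}$ in the worst case, even if only $r$ is of interest.

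In this paper we let $K$ be arbitrary, and obtain the following results.
\begin{itemize}
\item \textbf{A rate that is uniform in $K$.} For $r$ and for the conditional distribution function, the cost of the cutpoints is governed by the sum $A$ of their prior shape parameters. If $A$ is bounded, the rate is $\epsilon_n$ for every $K$. The baseline need not be smooth, and categories may have arbitrarily small probabilities.
\item \textbf{The exact cost of a fixed shape parameter.} For the prior of \citet{alam}, the rate is $\epsilon_n+K/n$ when the last category is not rare. An example shows that this cannot be improved, so the rate $\epsilon_n$ survives up to $K\asymp n\epsilon_n$ and no further. For Lipschitz functions of one variable this extends the range from about $n^{1/3}$ to about $n^{2/3}$ categories.
\item \textbf{Optimal dependence on $K$ in total variation.} In both of these settings the rate in the original metric is $\epsilon_n+\sqrt{K/n}$, with no logarithm in the second term.
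\end{itemize}

The closest results with a high-dimensional baseline that we know of concern a finite-dimensional regression coefficient. They include the Bernstein--von Mises theorems for the Cox model of \citet{kim}, \citet{castillo} and \citet{ning}, and the frequentist theory of \citet{li}. Our argument starts from the idea, due to \citet{kalb} and developed by \citet{sinha}, that integrating out a diffuse gamma baseline approximately yields a likelihood based on ranks. Rank likelihoods with ties go back to \citet{kp}; see also \citet{hoff} and \citet{hoffbasu}. Our contribution is to control the difference between the two likelihoods for arbitrary ties, arbitrary $K$ and nonparametric $r$, precisely enough to obtain matching bounds. That a baseline prior can slow down a posterior was shown in a different setting by \citet{kimlee}. Scaling a cutpoint prior by $1/K$ has been proposed for Dirichlet priors \citep{james}.

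Section~\ref{sec:review} recalls the model and Section~\ref{sec:rep} gives a representation of its posterior. The main theorems are in Section~\ref{sec:rates}. Section~\ref{sec:ill} applies them to specific priors, and Section~\ref{sec:disc} lists open questions. Proofs are in the Appendix.

\section{Review of the Proportional Hazards Ordinal Model}
\label{sec:review}

The data $\Data$ are iid pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\sim F_X$ on $[0,1]^P$ and $Y_i\in\{1,\dots,K\}$. Put $J=K-1$. The parameter is $\theta=(r,\gamma)$ with $\gamma\in\mathbb R^J$, and
\[
\Pr{}_\theta(Y>k\mid x)=\exp\{-\Lambda_ke^{r(x)}\},\qquad \Lambda_k=\sum_{j\le k}\lambda_j,\qquad \lambda_j=e^{\gamma_j},\qquad k\le J.
\]
Equivalently, there are latent times $[Z_i\mid X_i]\sim\Exp(e^{r(X_i)})$, and $Y_i=k$ when $\Lambda_{k-1}<Z_i\le\Lambda_k$, where $\Lambda_K=\infty$. We write $\PP_r$ and $\E_r$ for the law of $(X,Z)=(X_i,Z_i)_{i\le n}$ and its expectation. The true parameter is $\theta_0=(r_0,\gamma_0)$, with cutpoints $\Lambda_{0k}$ and marginal probabilities
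\[
p_k=\Pr{}_{\theta_0}(Y=k),\qquad u_k=\Pr{}_{\theta_0}(Y>k).
\]

\paragraph{Prior Specification} Independently, $r\sim\Pi_r$ and $\gamma_k\sim\log\Gam(a_k,b)$, meaning that $\lambda_k$ is gamma with shape $a_k$ and rate $b$. We assume $0<a_k\le\bar a$ and put $A=\sum_{k\le J}a_k$. The prior of \citet{alam} has $a_k\equiv a$.

\paragraph{Distances} We use the integrated total variation and Kolmogorov distances
\begin{align*}
d(\theta,\theta_0)&=\int\sum_k|p_\theta(k\mid x)-p_{\theta_0}(k\mid x)|\,F_X(dx),\\
\dks(\theta,\theta_0)&=\int\max_k|\Pr{}_\theta(Y>k\mid x)-\Pr{}_{\theta_0}(Y>k\mid x)|\,F_X(dx).
\end{align*}
The function $r$ is identified only up to an additive constant, so we measure its error by
\[
\rho(r)=\min_{c\in\mathbb R}\Big[\int\min\{1,(r-r_0-c)^2\}\,dF_X\Big]^{1/2}.
\]

\section{A Rank Representation of the Posterior}
\label{sec:rep}

Let $\bn=(n_1,\dots,n_K)$ be the category counts and $m_k=n_1+\dots+n_k$. The latent vectors ordered consistently with the data form the cone
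\[
\sC=\{z\in(0,\infty)^n: z_i<z_j\text{ whenever }Y_i<Y_j\},
\]
and $\PP_r(Z\in\sC\mid X)$ is the rank likelihood. Let $\tau_k=Z_{(m_k)}$ be the $m_k$th smallest latent time, with $\tau_0=Z_{(0)}=0$. Define
\[
v_i=e^{r(X_i)},\qquad V_k=\sum_{i:Y_i>k}v_i,\qquad U_k=b+V_k,\qquad
\Psi=b\tau_J+\sum_{k\le J}a_k\log(1+V_k/b).
\]

\begin{proposition}\label{prop:rep}
For every data set there is a joint law $\bar\Pi$ of $(r,Z,\lambda)$ with the following properties.
\begin{enumerate}
\item[(i)] The pair $(r,\lambda)$ follows the posterior distribution.
\item[(ii)] The law of $(r,Z)$ is proportional to $\Theta(r)\,e^{-\Psi}\,1(Z\in\sC)\,\PP_r(dZ\mid X)\,\Pi_r(dr)$, where
$(1+V_0/b)^{-\bar a}\le\Theta(r)\le1+V_0/b$.
\item[(iii)] Given $r$, the variables $\chi_k=\lambda_k-(\tau_k-\tau_{k-1})$ are independent and nonnegative, with
\[
\E(\chi_k\mid r)\le\frac{a_k}{U_k}+\frac1{U_k}-\frac1{U_{k-1}},\qquad \Var(\chi_k\mid r)\le\frac{6n_k+2a_k}{U_k^2}.
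\]
\end{enumerate}
\end{proposition}

Thus the cutpoint prior acts on $r$ through the penalty $\Psi$, and the posterior cutpoints are latent order statistics plus a small excess. The errors that do not involve the $a_k$ telescope over the categories, which is why $K$ itself will not appear in the rate for $r$.

\section{Rates of Posterior Contraction}
\label{sec:rates}

The constants $b,\bar a$ above and $B,\eta,C_0$ below are fixed and positive. Everything else, including $K$, $\gamma_0$, $r_0$, $F_X$, $(a_k)$ and $\Pi_r$, may change with $n$.

\paragraph{Assumption N} $\|r_0\|_\infty\le B$ and $\max_kp_k\le1-2\eta$.

\medskip
Some such assumption is needed, since a constant outcome carries no information about $r_0$. Of the prior on $r$ we require versions of the usual thickness and entropy conditions. They do not involve $K$.

\paragraph{Condition Q} For a sequence $\epsilon_n\to0$ with $n\epsilon_n^2/\log n\to\infty$:
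\begin{enumerate}
\item[(Q1)] $\Pi_r\{\|r-r_0-\log(b/\beta)\|_\infty\le C_0\epsilon_n\}\ge e^{-C_0n\epsilon_n^2}$ for $\beta=1,\dots,n$.
\item[(Q2)] For each $\epsilon\in[\epsilon_n,1]$ there is a set $\mathcal F_\epsilon$ with $\Pi_r(\mathcal F_\epsilon^c)\le e^{-n\epsilon^2}$ that is covered by at most $e^{C_0n\epsilon^2}$ supremum-norm balls of radius $C_0\epsilon$.
\item[(Q3)] $\int\exp\{2\sup_xr(x)\}\,\Pi_r(dr)\le e^{C_0n\epsilon_n^2}$.
\end{enumerate}

Let $\ell(z)=1+\max\{0,\log(1/z)\}$, and define
\[
A_*=\sum_{k\le J}a_k\{1+\log\ell(u_k+A/n)\},\qquad
\varphi_n=\sum_{k\le K}\min\{p_k,\sqrt{p_k/n}\}.
\]
Then $A\le A_*\le A\{1+\log\ell(A/n)\}$, so $A_*$ is within an iterated logarithm of $A$. Also $\varphi_n\le\sqrt{K/n}$.

\begin{theorem}\label{thm:main}
Suppose that Assumption N and Condition Q hold. Let
\[
\text{\upshape(a)}\quad\delta_n=\epsilon_n+\sqrt{A_*/n},\qquad\text{or, if $p_K\ge\eta$,}\qquad\text{\upshape(b)}\quad\delta_n=\epsilon_n+A/n.
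\]
There is a constant $M$, depending only on $(b,\bar a,B,\eta,C_0)$, such that in probability
\begin{align*}
\Pi\big[\max\{\rho(r),\dks(\theta,\theta_0)\}>M\delta_n\mid\Data\big]&\to0,\\
\Pi\big[d(\theta,\theta_0)>M(\delta_n+\varphi_n)\mid\Data\big]&\to0.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:minimax}
The term $\sqrt{K/n}$ is unavoidable for $d$. The submodel $r_0=0$, $p_K=1/2$ is a multinomial model with $K-1$ free cells, whose minimax $\ell_1$ risk has order $\min\{1,\sqrt{K/n}\}$ for $K\ge3$ \citep[see][]{han}. Nor can additional categories improve the nonparametric term. The data are a function of the latent exponential sample, and $d$ dominates the $L^1$ distance between the functions $\Pr(Y=K\mid x)$. For uniform $F_X$, the usual hypercube of bumps \citep[Chapter 2]{tsybakov} therefore gives the lower bound $n^{-\alpha/(2\alpha+D_0)}$ for every $K$.
\end{remark}

The next theorem shows that the term $A/n$ in (b) is attained. The example is a Weibull time with shape two, recorded on a regular grid and top-coded.

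\begin{theorem}\label{thm:lower}
Fix $F_X$, a bounded $r_0$ that is not $F_X$-almost surely constant, and $a>0$. Let $a_k\equiv a$ and $\Lambda_{0k}=(k/J)^2$. Suppose that Condition Q holds, and that (Q1) also holds with $(1-s)r_0$ in place of $r_0$ for every $s\in[0,1]$. There are positive constants $M',c',c''$ such that, whenever $M'\epsilon_n\le K/n\le c'$,
\[
\Pi\big[\min\{\rho(r),\dks(\theta,\theta_0)\}\le c''K/n\mid\Data\big]\to0\quad\text{in probability.}
\]
\end{theorem}

\begin{remark}
In this example the posterior error has exact order $K/n$, and the posterior is inconsistent for $K=\lfloor c'n\rfloor$. The proof shows the mechanism. Identically distributed increments $\lambda_k$ pull the baseline toward a constant hazard, and this rewards shrinking $r$ toward a constant.
\end{remark}

\section{Illustrations}
\label{sec:ill}

\subsection{Bayesian Additive Regression Trees}

Let $P$ be fixed, let $r_0$ be $\alpha$-H\"older with $\alpha\in(0,1]$ and depend on $D_0\ge1$ coordinates, and put $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+D_0)}$. Condition P in Appendix~\ref{sec:cor} describes the BART prior analyzed by \citet{alam}. We also allow the log-gamma leaves on which their Gibbs sampler relies.

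\begin{corollary}\label{cor:bart}
Under Condition P, the prior satisfies the hypotheses on $\Pi_r$ in Theorems~\ref{thm:main} and~\ref{thm:lower}. Under Assumption N the posterior therefore contracts at the rates in Table~\ref{tab}, for every sequence $K=K_n$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Shapes&Further assumption&Rate for $\rho$ and $\dks$&Rate for $d$\\
\midrule
$a_k=a/K$&none&$\epsilon_n$&$\epsilon_n+\sqrt{K/n}$\\
$a_k=a$&$p_K\ge\eta$&$\epsilon_n+K/n$&$\epsilon_n+\sqrt{K/n}$\\
$a_k=a$&$u_k\ge\eta(1-k/K)^{m}$, $m$ fixed&$\epsilon_n+\sqrt{K/n}$&$\epsilon_n+\sqrt{K/n}$\\
$a_k=a$&none&\multicolumn{2}{c}{$\epsilon_n+\sqrt{(K/n)\{1+\log\ell(K/n)\}}$}\\
\bottomrule
\end{tabular}
\caption{Contraction rates. The third row includes equally likely categories.}
\label{tab}
\end{table}

With $K$ and $\gamma_0$ fixed, the second row gives the conclusion of Theorem 3 of \citet{alam}.

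\subsection{Gaussian Processes}

The logarithm in $\epsilon_n$ and the restriction $\alpha\le1$ enter only through Condition Q. Another prior on $r$ can remove both.

\begin{corollary}\label{cor:gp}
Let $\Pi_r$ be a Mat\'ern process of regularity $\alpha>0$ on $[0,1]^P$. Let $r_0$ be fixed and belong to both the H\"older and the Sobolev space of order $\alpha$. Under Assumption N, Table~\ref{tab} holds with $\epsilon_n\asymp n^{-\alpha/(2\alpha+P)}$.
\end{corollary}

By Remark~\ref{rem:minimax}, the total variation rate in the first three rows is then minimax jointly in $n$ and $K$, with no logarithmic loss.

\section{Discussion}
\label{sec:disc}

Many categories need not make the regression function harder to learn, but a fixed amount of prior information per category eventually does. Replacing the shape $a$ by $a/K$ is a sufficient remedy. It leaves every update in the Gibbs sampler of \citet{alam} conjugate.

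Some questions remain open. Our lower bound for $\rho$ concerns the case $p_K\ge\eta$. When the last category is rare, we do not know whether the term $\sqrt{A_*/n}$ is sharp for $\rho$, or whether its iterated logarithm is needed for $d$. Proposition~\ref{prop:rep} relies on proportional hazards, so the non-proportional model would need a different argument.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Appendix\end{center}

\section{Proof of Theorem~\ref{thm:main}}

We first show that, under $\bar\Pi$, the function $r$ is close to $r_0$ and $Z$ resembles a typical sample from $\PP_r$. We then locate the cutpoints using Proposition~\ref{prop:rep}(iii). The proposition and the lemmas are proved in Section~\ref{sec:lemmas}.

\paragraph{Notation.} The letters $c,C$ denote positive constants that depend only on $(b,\bar a,B,\eta,C_0)$, and $n$ is large. ``With high probability'' means with probability tending to one under $\theta_0$. Write $\delta=\delta_n$. All three distances are at most $2$, so by enlarging $M$ we may assume that $\delta$ is below any prescribed constant. In particular $A\le n\delta$.

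Let $w=e^{r_0}$, $w_i=w(X_i)$ and $W_k=\sum_{i:Y_i>k}w_i$. Let $S_r(t)=\PP_r(Z_1>t)$ and $S=S_{r_0}$, so that $u_k=S(\Lambda_{0k})$ and $e^{-B}\le-(\log S)'\le e^B$. Let $\hat S$ be the empirical survival function of $Z$.

To \emph{recenter by} a number $c_0$ is to replace $(r,Z,\lambda,b)$ by $(r-c_0,e^{c_0}Z,e^{c_0}\lambda,\beta)$, where $\beta=be^{-c_0}$. This preserves $p_\theta$, $\Theta$, $\Psi$, the event $Z\in\sC$, and the form of the bounds in Proposition~\ref{prop:rep}. Let $c(r)$ be a measurable choice of minimizer in the definition of $\rho(r)$. Put $f_i=\min\{1,|r(X_i)-r_0(X_i)-c(r)|\}$ and $q_k=S_r(\tau_{k-1})-S_r(\tau_k)$, with $\tau_K=\infty$. Define $\Delta=\max\{\rho(r),\Delta_1,\Delta_2,\Delta_3\}$, where
\begin{gather*}
\Delta_1=\Big(\frac1n\sum_if_i^2\Big)^{1/2}-\rho(r),\qquad
\Delta_2=\sup_t\big|\hat S(t)^{1/2}-S_r(t)^{1/2}\big|,\\
\Delta_3=\sum_{k\le K}\Big(\Big|q_k-\frac{n_k}n\Big|-\frac{2\sqrt{n_k}}n\Big).
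\end{gather*}
For a nonnegative function $f(r,X,Z,Y)$, with the data held fixed, let
\[
\sI[f]=\frac{\int\E_r\{f\,1(Z\in\sC)\mid X\}\,\Pi_r(dr)}{\PP_{r_0}(Z\in\sC\mid X)}.
\]
An event $\mathcal A$ concerning $(r,Z)$ has $\bar\Pi(\mathcal A)=\sI[\Theta e^{-\Psi}1_{\mathcal A}]/\sI[\Theta e^{-\Psi}]$. Also $\Theta\le\bar\Theta:=1+ne^{\sup r}/b$, and $\int\bar\Theta^2d\Pi_r\le e^{Cn\epsilon_n^2}$ by (Q3).

\paragraph{Three elementary facts.} First, let $\bar g$ be the average of $n$ iid $[0,1]$-valued variables with mean $\mu$. By the relative entropy form of Hoeffding's inequality, each of the events $\pm(\sqrt{\bar g}-\sqrt\mu)>\epsilon$ has probability at most $e^{-n\epsilon^2}$. Apply this to the $f_i^2$, and to $\hat S$ at the points where $S_r=j/n$. By monotonicity between these points,
\begin{equation}\label{eq:dev}
\PP_r(\Delta_1>\epsilon)\le e^{-n\epsilon^2},\qquad\PP_r(\Delta_2>\epsilon+n^{-1/2})\le2ne^{-n\epsilon^2}.
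\end{equation}

Second, let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The affinity of $\Exp(e^x)$ and $\Exp(e^y)$ is $1/\cosh\{(x-y)/2\}$. So the laws of $(X_1,Z_1)$ under $r$ and $r'$ satisfy
\begin{equation}\label{eq:hel}
h^2\le\int\min\{2,(r-r')^2/4\}\,dF_X.
\end{equation}

Third, let $\sigma$ be the permutation that sorts $Z$, and let $V(j)=\sum_{l\ge j}v_{\sigma(l)}$. Given $(X,\sigma)$, the spacings $Z_{(j)}-Z_{(j-1)}$ are independent $\Exp\{V(j)\}$ under $\PP_r$. Hence, after any recentering,
\begin{equation}\label{eq:psi}
\E_r(e^{-\Psi}\mid X,\sigma)=e^{-\Psi'},\qquad
\Psi'=\sum_{j\le m_J}\log\Big\{1+\frac\beta{V(j)}\Big\}+\sum_{k\le J}a_k\log\Big(1+\frac{V_k}\beta\Big).
\end{equation}
The event $Z\in\sC$ is determined by $\sigma$. So $\Psi$ may be replaced by $\Psi'$ inside $\sI$ whenever the other factors do not involve $Z$.

\paragraph{Lemmas.} Lemma~\ref{lem:change} lets us treat the counts as fixed. It is an auxiliary, quantitative version of the classical independence of ranks and order statistics. For a count vector $\bn$, let $Y^{\bn}(Z)$ give label $1$ to the $n_1$ smallest $Z_i$, label $2$ to the next $n_2$, and so on.

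\begin{lemma}\label{lem:change}
There is an event $\sE$ of high probability on which
\begin{equation}\label{eq:E}
\max_k\big|\sqrt{1-m_k/n}-\sqrt{u_k}\big|\le\epsilon_n,\qquad
\sum_k\Big(\Big|\frac{n_k}n-p_k\Big|+\frac{\sqrt{n_k}}n\Big)\le3\varphi_n+\epsilon_n,
\end{equation}
and such that, for every prior $\Pi_r$ and every $f\ge0$,
\[
\E_{\theta_0}\big(1_\sE\,\sI[f]\big)\le e^{n\epsilon_n^2}\max_{\bn}\int\E_rf\{r,X,Z,Y^{\bn}(Z)\}\,\Pi_r(dr).
\]
\end{lemma}

The next two lemmas adapt the testing and prior thickness steps of \citet{ggv} to $\sI$.

\begin{lemma}\label{lem:test}
There is a constant $M_0$ such that, with high probability, $\sI[\Theta\,1(\Delta>\epsilon)]\le e^{-cn\epsilon^2}$ for all $\epsilon\in[M_0\epsilon_n,1]$.
\end{lemma}

\begin{lemma}\label{lem:thick}
Suppose that (Q1) holds with $r_1$ in place of $r_0$, where $\|r_1-r_0\|_\infty\le s\le1/8$. Let $\sN_\beta=\{r:\|r-r_1-\log(b/\beta)\|_\infty\le C_0\epsilon_n\}$. Let $\mathcal G_\beta$ be the event that $\sup_t|\hat S(t)^{1/2}-S(t)^{1/2}|\le3\epsilon_n$ after recentering by $\log(b/\beta)$. With high probability,
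\[
\sI[\Theta\,1_{\sN_\beta}1_{\mathcal G_\beta}]\ge e^{-Cn(s+\epsilon_n)^2}\qquad\text{for all }\beta=1,\dots,n.
\]
\end{lemma}

The penalty $\Psi$ can be much larger than $n\delta^2$. The key point is that most of it is common to the numerator and the denominator of the posterior.

\begin{lemma}\label{lem:pen}
There is a constant $\epsilon_*\in(0,1)$ for which the following holds in both cases (a) and (b). With high probability there is a number $\Phi_*\le Cn\sqrt\delta$, determined by the data, such that
\begin{enumerate}
\item[(i)] $\sI[\Theta e^{-\Psi}]\ge\exp(-\Phi_*-Cn\delta^2)$;
\item[(ii)] $\Psi\ge\Phi_*-Cn\delta\epsilon$ whenever $\Delta\le\epsilon$ and $\delta\le\epsilon\le\epsilon_*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $\theta'$ have regression function $r_0$ and finite nondecreasing cutpoints, with marginal probabilities $p_k'$ and $u_k'$. If $\max_k|\sqrt{u_k'}-\sqrt{u_k}|\le\epsilon$, then $\dks(\theta',\theta_0)\le C\epsilon$ and $d(\theta',\theta_0)\le\sum_k|p'_k-p_k|+C\epsilon$.
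\end{lemma}

\paragraph{Contraction of $r$.} Let $\varepsilon_j=2^jM_1\delta$, where $M_1\ge\max(1,M_0)$. Split $\{\Delta>M_1\delta\}$ into the shells $\varepsilon_j<\Delta\le2\varepsilon_j$ with $2\varepsilon_j\le\epsilon_*$, and a remainder contained in $\{\Delta>\epsilon_*/2\}$. On the remainder use $\Psi\ge0$. By Lemmas~\ref{lem:test} and~\ref{lem:pen}, with high probability
\[
\bar\Pi(\Delta>M_1\delta)\le e^{Cn\delta^2}\Big\{\sum_{j\ge0}e^{2Cn\delta\varepsilon_j-cn\varepsilon_j^2}+e^{Cn\sqrt\delta-cn\epsilon_*^2/4}\Big\}.
\]
This tends to zero if $M_1$ is a large constant and $\delta$ is below a small one. The claim for $\rho$ follows.

\paragraph{Cutpoints at the order statistics.} Work on $\sE\cap\{\Delta\le M_1\delta\}$ and recenter by $c(r)$. Let $\theta'$ and $\theta''$ both have regression function $r_0$, with cutpoints $(\tau_k)$ and $(\Lambda_k)$ respectively. By \eqref{eq:hel}, the latent laws under $r$ and $r_0$ are within $\sqrt2\rho(r)$ in $h$ and within $3\rho(r)$ in $L^1$. Hence $d(\theta,\theta'')\le C\delta$.

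Since $\hat S(\tau_k)=1-m_k/n$, the bounds on $h$ and $\Delta_2$ together with \eqref{eq:E} show that $u_k'=S(\tau_k)$ satisfies
\begin{equation}\label{eq:u}
\big|\sqrt{u'_k}-\sqrt{1-m_k/n}\big|+\big|\sqrt{u_k'}-\sqrt{u_k}\big|\le C(\Delta+\epsilon_n).
\end{equation}
The bound on $\Delta_3$ and \eqref{eq:E} give $\sum_k|p_k'-p_k|\le3\rho(r)+\sum_k|q_k-p_k|\le C(\delta+\varphi_n)$. By Lemma~\ref{lem:cut}, $\dks(\theta',\theta_0)\le C\delta$ and $d(\theta',\theta_0)\le C(\delta+\varphi_n)$. As $\dks\le d$, it remains to prove that $d(\theta',\theta'')\le C\delta$ with $\bar\Pi$-probability tending to one.

\paragraph{The excess increments.} Let $k_1$ be the number of $k\in\{1,\dots,J\}$ with $1-m_k/n\ge\delta$. An outcome under $\theta''$ can be generated from one under $\theta'$ by adding, at each stage $k$, an independent chance $1-e^{-w(x)\chi_k}$ of stopping. The two outcomes first differ at stage $k$ with probability at most $e^Bu_k'\chi_k$. They first differ after stage $k_1$ with probability at most $u'_{k_1+1}$. By \eqref{eq:u}, $u'_{k_1+1}\le C\delta$ and $u_k'\le C(1-m_k/n)$ for $k\le k_1$. Therefore
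\[
d(\theta',\theta'')\le C\delta+C\Sigma,\qquad\Sigma=\sum_{k\le k_1}(1-m_k/n)\chi_k.
\]
The event $\Delta\le M_1\delta$ implies $\sum_if_i^2\le4M_1^2n\delta^2\le n\delta/2$, which is a condition on $r$ and the data alone. For such $r$ at most $n\delta/2$ indices have $f_i=1$, so $U_k\ge e^{-B-1}(n-m_k)/2$ for $k\le k_1$. Proposition~\ref{prop:rep}(iii) and telescoping give
\[
\E(\Sigma\mid r)\le\frac{CA}n+\frac1{U_{k_1}}\le\frac{CA}n+\frac C{n\delta}\le C\delta,\qquad\Var(\Sigma\mid r)\le\frac Cn.
\]
Since $n\delta^2\to\infty$, Chebyshev's inequality completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Constants may now depend on $r_0$, $F_X$ and $a$. Assumption N and case (b) hold for some $\eta$. We take $c'$ small and $M'$ large, so that $A/n$ is small, $\epsilon_n\le A/n$, and $1/J\le\epsilon_n$. On $\sE$ we have $cn\le W_k\le Cn$ and $n_k\le Cn\epsilon_n$ for $k\le J$. Let $W(j)=\sum_{l\ge j}w_{\sigma(l)}$. For $Z\in\sC$ and $m_{k-1}<j\le m_k$, it follows that $W(j)=W_k\{1+O(\epsilon_n)\}$. Define
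\[
\tilde\Phi(\beta)=\sum_{k\le J}\{n_k\log(1+\beta/W_k)+a\log(1+W_k/\beta)\}.
\]
This diverges as $\beta\to0$ and as $\beta\to\infty$. Let $\tilde\Phi_*$ be its minimum, attained at $\beta_*$.

Let $\rho_1(r)=\min_{c_0}\int\min(1,|r-r_0-c_0|)\,dF_X$. Then $\rho_1\le\rho$, and $\rho_1\le C\dks$ by \eqref{eq:sep} below. It suffices to show that $\{\rho_1\le c_1A/n\}$ has vanishing posterior probability for some $c_1>0$.

\paragraph{Localization.} We use the function $\Phi$ and the inequality \eqref{eq:phi} from case (b) of the proof of Lemma~\ref{lem:pen}; here $t_0=1$. Since $\Phi'\ge1/2$ on $[2A,\infty)$, on $\{\Delta\le M_1\delta,\ be^{-c(r)}>C_1A\}$ we have $\Psi\ge\Phi_*+(C_1/4-2)A$. With high probability $\sI[\Theta]\le e^{Cn\epsilon_n^2}$ by Lemma~\ref{lem:change}. Since $n\delta^2\le CA$, Lemma~\ref{lem:pen}(i) shows that this event has vanishing $\bar\Pi$-probability when $C_1$ is large.

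If $\rho(r)\le M_1\delta$, the minimizers defining $\rho$ and $\rho_1$ differ by at most $2M_1\delta$, by the triangle inequality. For the numerator we recenter by the latter, and redefine the $f_i$ accordingly. We may thus restrict attention to those $r$ for which $\beta\le CA$ and $F:=\sum_if_i\le CA$.

\paragraph{The numerator.} Put $\zeta_j=\sum_{l\ge j}f_{\sigma(l)}v_{\sigma(l)}/V(j)$ and $\zeta=\sum_{j\le n}\zeta_j$. The inequalities $v_i-w_i\le f_iv_i$ and $w_i-v_i\le f_iw_i$ give
\[
\frac\beta{V(j)}\ge\frac\beta{W(j)}(1-\zeta_j),\qquad V_k\ge W_ke^{-CF/n}.
\]
By \eqref{eq:psi}, therefore, $\Psi'\ge\tilde\Phi_*-CA\epsilon_n-t(\zeta+F)$, where $t=CA/n\le1/2$.

Under $\PP_r$, $\zeta_j$ is the conditional mean of $f_{\sigma(j)}$ given $X$ and $\sigma(1),\dots,\sigma(j-1)$. As $e^{-f}\le1-f/2$ on $[0,1]$, successive conditioning gives $\E_r(e^{\zeta/2-F}\mid X)\le1$. By Jensen's inequality and the independence of the $f_i$,
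\[
\E_re^{t(\zeta+F)}\le\E_re^{3tF}\le e^{Ctn\rho_1(r)}.
\]
By Lemma~\ref{lem:change} and Markov's inequality, the restricted $r$ with $\rho_1\le c_1A/n$ contribute to $\sI[\Theta e^{-\Psi}]$, with high probability, at most
\begin{equation}\label{eq:num}
\exp(-\tilde\Phi_*+CA\epsilon_n+Cc_1A^2/n).
\end{equation}

\paragraph{The denominator.} Let $x_k=n_k\beta_*/(W_k+\beta_*)$ and $y_k=aW_k/(W_k+\beta_*)$. The equation $\tilde\Phi'(\beta_*)=0$ reads $\sum x_k=\sum y_k$. Since $\sum y_k\le A$ and $m_J\ge cn$, this forces $\beta_*\le CA$. Define
\[
\omega_k=\int we^{-\Lambda_{0k}w}dF_X,\qquad\mu(z)=\frac{\int r_0we^{-zw}dF_X}{\int we^{-zw}dF_X},\qquad\mu_k=\mu(\Lambda_{0k}).
\]
For bounded $g$, the averages $n^{-1}\sum_ig(X_i)1(Y_i>k)$ are within $O_P(n^{-1/2})$ of their means uniformly in $k$, because half-lines form a VC class. So with high probability, uniformly in $k\le J$,
\[
W_k/n=\omega_k+O(\epsilon_n),\qquad\sum_{i:Y_i>k}r_0(X_i)w_i/W_k=\mu_k+O(\epsilon_n).
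\]
Also $p_k/\omega_k=(\Lambda_{0k}-\Lambda_{0,k-1})\{1+O(1/J)\}$. Summation by parts, using \eqref{eq:E} and the monotonicity of $\omega_k$, gives $\sum_{k\le m}n_k/W_k=(m/J)^2+O(\epsilon_n)$. Hence
\[
\sum_{k\le m}x_k=\beta_*\{(m/J)^2+O(A/n)\},\qquad\sum_{k\le m}y_k=A\{m/J+O(A/n)\}.
\]
Taking $m=J$ shows that $\beta_*=A\{1+O(A/n)\}$. Now $-\mu'(z)$ is the covariance of $r_0$ and $e^{r_0}$ under the law proportional to $we^{-zw}dF_X$. It is at least $c$ on $[0,1]$, since $r_0$ is not constant. A second summation by parts gives
\begin{equation}\label{eq:drift}
\sum_{k\le J}\mu_k(x_k-y_k)=-A\sum_{m<J}(\mu_m-\mu_{m+1})\Big\{\frac mJ\Big(1-\frac mJ\Big)+O(A/n)\Big\}\le-cA.
\end{equation}

Take $r_1=(1-s)r_0$, $\beta=\lceil\beta_*\rceil$ and $r\in\sN_\beta$, recentered by $\log(b/\beta)$. For $Z\in\sC$ and $m_{k-1}<j\le m_k$, both $\log V(j)$ and $\log V_k$ equal $\log W_k-s\mu_k+O(s^2+\epsilon_n)$. Replacing $\beta$ by $\beta_*$ lowers $\Psi'$ by at most $C$. The absolute first and second derivatives of $\Psi'$ in these logarithms sum to at most $CA$. Taylor's theorem and \eqref{eq:drift} give
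\[
\Psi'\le\tilde\Phi_*+s\sum_k\mu_k(x_k-y_k)+CA(s^2+\epsilon_n)\le\tilde\Phi_*-csA+CA(s^2+\epsilon_n).
\]
By Lemma~\ref{lem:thick}, with high probability $\sI[\Theta e^{-\Psi}]\ge\exp(-\tilde\Phi_*+csA-Cns^2-CA\epsilon_n)$. With $s$ a small constant times $A/n$, this is at least $\exp(-\tilde\Phi_*+cA^2/n-CA\epsilon_n)$. The ratio of \eqref{eq:num} to this bound tends to zero when $c_1$ is small and $M'$ is large.\qed

\section{Proofs of the Corollaries}
\label{sec:cor}

The following restates the prior of \citet{alam}, with the size of the approximating tree made explicit as in \citet{jeong}.

\paragraph{Condition P.} The function $r$ is a sum of a fixed number $T\ge2$ of trees, which are independent given a random set of active coordinates.
\begin{enumerate}
\item[(P1)] The set of coordinates on which $r_0$ depends has a fixed positive prior probability.
\item[(P2)] A node at depth $j$, the root having depth one, splits with probability $\nu^j$, where $0<\nu<1/2$. It chooses uniformly an active coordinate and an available candidate value. The number of candidate values is at most polynomial in $n$.
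\item[(P3)] The leaf values are iid from a fixed normal or log-gamma distribution.
\item[(P4)] Some tree on the true coordinates, with candidate splits, $O(n\epsilon_n^2/\log n)$ leaves and depth $O(\log n)$, approximates $r_0$ uniformly to within $O(\epsilon_n)$.
\end{enumerate}
For example, (P4) holds when the candidates form a dyadic grid of mesh at most $1/n$: use cubes with side of order $\epsilon_n^{1/\alpha}$.

\paragraph{Proof of Corollary~\ref{cor:bart}.} The calculations follow \citet{rs} and \citet{jeong}. For (Q1), require the first tree to be the one in (P4), with each leaf within $\epsilon_n$ of $1-s$ times its target. Each node costs a factor of at least $n^{-C}$, for a total of at least $e^{-Cn\epsilon_n^2}$. Require the other trees to be single leaves, one within $\epsilon_n$ of $\log(b/\beta)\in[\log b-\log n,\log b]$ and the rest within $\epsilon_n$ of zero. Under either leaf prior this has probability at least $e^{-C\log^2n}$.

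A tree with at least $L$ branch nodes contains one of at most $4^L$ rooted subtrees of $L$ branch nodes. At least half of those nodes have depth at least $\log_2L-1$. So this event has probability at most $4^L\nu^{L(\log_2L-1)/2}$. For (Q2), take $L=\lceil C_1n\epsilon^2/\log n\rceil\ge n^{1/4}$. Let $\mathcal F_\epsilon$ consist of the ensembles with fewer than $L$ branch nodes per tree and all leaves in $[-n^2,n^2]$. For large $C_1$,
\[
\Pi_r(\mathcal F_\epsilon^c)\le Te^{-cL\log n}+TLe^{-cn^2}\le e^{-n\epsilon^2}.
\]
Counting tree structures and discretizing the leaves gives entropy at most $CL\log n\le Cn\epsilon^2$.

The same tail bound shows that the expected number of leaves is bounded. A leaf value $\mu$ has $\E e^{2\mu}<\infty$, and (Q3) follows on bounding each tree's maximum of $e^{2\mu}$ by a sum.

The table now follows from Theorem~\ref{thm:main}. In the first row $A_*=O(\log\log n)$. In the third, $A_*\le a\sum_k\{1+\log(1/u_k)\}\le CK$.\qed

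\medskip
The second tree serves only to supply the shift. With $K$ and $\gamma_0$ fixed, case (b) uses (Q1) only for bounded $\beta$, so $T=1$ is then allowed as well.

\paragraph{Proof of Corollary~\ref{cor:gp}.} Let $\phi_g$ be the supremum-norm concentration function of the process at $g$. Lemmas 3 and 4 of \citet{vz11} give $\phi_{r_0}(\epsilon)\le C\epsilon^{-P/\alpha}$. The reproducing kernel Hilbert space contains the constants, so $\phi_{r_0+\log(b/\beta)}(\epsilon)\le C(\epsilon^{-P/\alpha}+\log^2n)$. This is at most $n\epsilon^2$ for $\epsilon\ge\epsilon_n=C_1n^{-\alpha/(2\alpha+P)}$.

Theorem 2.1 of \citet{vz08} states that $\phi_g(\epsilon)\le n\epsilon^2$ implies $\Pi_r(\|r-g\|_\infty<2\epsilon)\ge e^{-n\epsilon^2}$. It also provides a set of prior probability at least $1-e^{-2n\epsilon^2}$ whose $3\epsilon$-entropy is at most $12n\epsilon^2$. These are (Q1) and (Q2). Fernique's theorem gives (Q3).\qed

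\section{Proofs of Proposition~\ref{prop:rep} and the Lemmas}
\label{sec:lemmas}

\paragraph{Proof of Proposition~\ref{prop:rep}.} Let $g_k(\lambda)=\prod_{i:Y_i=k}(1-e^{-\lambda v_i})$. Let $\nu_{k,a}$ be the law with density $\lambda^{a-1}g_k(\lambda)e^{-U_k\lambda}/I_k(a)$, where $I_k(a)$ is the normalizing constant. The likelihood is $\prod_{k\le J}g_k(\lambda_k)e^{-V_k\lambda_k}$. So, given $r$, the $\lambda_k$ are a posteriori independent with laws $\nu_{k,a_k}$, and the integrated likelihood of $r$ is proportional to $\prod_kI_k(a_k)$.

The function $g_k(\lambda)/\lambda^{n_k}$ is nonincreasing, and its product with $e^{(U_{k-1}-U_k)\lambda}$ is nondecreasing. Hence $\nu_{k,1}$ lies between $\Gam(n_k+1,U_{k-1})$ and $\Gam(n_k+1,U_k)$ in the likelihood ratio order. Taking expectations of the monotone function $\lambda^{a_k-1}$ gives
\[
I_k(a_k)=\frac{\Gamma(n_k+a_k)}{n_k!}\,U_k^{-a_k}\,U_kI_k(1)\,\vartheta_k,
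\]
with $\vartheta_k$ between $1$ and $(U_{k-1}/U_k)^{1-a_k}$. Since $\prod_kU_{k-1}/U_k\le U_0/b$, the product $\Theta=\prod_k\vartheta_k$ satisfies the stated bounds.

Put $\xi_k=\tau_k-\tau_{k-1}$. Note that $g_k$ is the distribution function of the largest latent time in category $k$. By lack of memory, the image of the measure $e^{-b\tau_J}1(Z\in\sC)\PP_r(dZ\mid X)$ under $(\xi_k)$ is the product of the measures $e^{-U_k\xi}dg_k(\xi)$. Here $dg_k$ is a unit mass at zero if $n_k=0$. The $k$th factor has total mass $U_kI_k(1)$. So the law in (ii) has the posterior of $r$ as its marginal, and it makes the $\xi_k$ independent given $r$. It remains to couple each $\xi_k$ with a variable $\lambda_k\sim\nu_{k,a_k}$, independently over $k$.

If $n_k=0$, then $\xi_k=0$ and $\lambda_k\sim\Gam(a_k,U_k)$, so (iii) is clear. Otherwise let
\[
\psi(\lambda)=\frac{\lambda g_k'(\lambda)}{g_k(\lambda)}=\sum_{i:Y_i=k}\frac{\lambda v_i}{e^{\lambda v_i}-1}.
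\]
Then $0<\psi\le n_k$ and $-(U_{k-1}-U_k)\le\psi'\le0$. The density ratio of $\lambda_k$ to $\xi_k$ is proportional to the increasing function $\lambda^{a_k}/\psi(\lambda)$. So the quantile coupling has $\chi_k\ge0$.

For $a\ge0$, let the subscript $a$ denote moments under $\nu_{k,a}$, and let $H(\lambda)=U_k\lambda-\psi(\lambda)-a$. Then $U_k\le H'\le U_{k-1}$, and integration by parts gives $\E_a(fH)=\E_a(\lambda f')$. The choices $f=1$, $f=\lambda$ and $f=\log\lambda$, with the fact that increasing functions are nonnegatively correlated, yield
\[
\E_a\lambda\le\frac{n_k+a}{U_k},\qquad
\frac{\E_a\lambda}{U_{k-1}}\le\Var_a\lambda\le\frac{\E_a\lambda}{U_k},\qquad
\frac{d}{da}\E_a\lambda=\Cov_a(\lambda,\log\lambda)\le\frac1{U_k}.
\]
Thus $\E_{a_k}\lambda\le\E_0\lambda+a_k/U_k$, and $\E_1\lambda=\E_0\lambda+\Var_0\lambda/\E_0\lambda\ge\E_0\lambda+1/U_{k-1}$. A direct convolution shows that $\nu_{k,1}$ is the law of $\xi_k$ plus an independent $\Exp(U_k)$ variable. So $\E\xi_k=\E_1\lambda-1/U_k$, which gives the bound on the mean. Also $\Var\xi_k\le(n_k+1)/U_k^2$, and $\Var\chi_k\le2\Var\lambda_k+2\Var\xi_k$ gives the bound on the variance.\qed

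\paragraph{Proof of Lemma~\ref{lem:change}.} The first part of \eqref{eq:E} holds with high probability by \eqref{eq:dev}, applied to the true latent times. The sum in the second part has mean at most $3\varphi_n$, and it changes by at most $4/n$ when one observation changes. So McDiarmid's inequality gives the second part.

We next bound the mutual information, under $\PP_{r_0}$, between $(X,\sigma)$ and the order statistics of $Z$. Let
\[
G(t)=\sum_iw_i1(Z_i\ge t),\qquad N(t)=\sum_i1(Z_i\ge t),\qquad\bar G(t)=N(t)\,\E(w_1\mid Z_1\ge t).
\]
Given $(X,\sigma)$, the order statistics have density $\prod_jG(Z_{(j)})\exp(-\int G)$. Their marginal density is the same expression with $\bar G$ in place of $G$. The process counting the $Z_i$ has intensity $G$, so the mutual information is
\[
\E\int_0^{Z_{(n)}}\Big(G\log\frac G{\bar G}-G+\bar G\Big)dt\le\E\int_0^{Z_{(n)}}\frac{(G-\bar G)^2}{\bar G}\,dt\le e^B\,\E Z_{(n)}\le e^{2B}(1+\log n).
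\]
For the middle step, note that given $N(t)\ge1$ the integrand has mean $\Var(w_1\mid Z_1\ge t)/\E(w_1\mid Z_1\ge t)\le e^B$.

The order statistics determine $\bn$, and $(\bn,\sigma)$ determines $Y$. If the order statistics were independent of $(X,\sigma)$, the mass function of $Y$ given $X$ would be
\[
q(Y\mid X)=\Pr{}_{\theta_0}(\bn)\,\PP_{r_0}(Z\in\sC\mid X).
\]
By data processing, $\E_{\theta_0}\log(p_{\theta_0}/q)\le C\log n$. The negative part of this logarithm has mean at most one. By Markov's inequality, $p_{\theta_0}(Y\mid X)\le e^{n\epsilon_n^2}q(Y\mid X)$ with high probability.

Let $\sE$ be the intersection of this event with \eqref{eq:E}. In $\E_{\theta_0}(1_\sE\sI[f])$, bound $p_{\theta_0}$ by $e^{n\epsilon_n^2}q$, which cancels the denominator of $\sI$. For fixed $\bn$, the cones $\sC$ of the label vectors with counts $\bn$ partition $(0,\infty)^n$ up to a null set, and on each cone the label vector is $Y^{\bn}(Z)$. Summing over label vectors and averaging over $\bn$ proves the lemma.\qed

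\paragraph{Proof of Lemma~\ref{lem:test}.} Fix $\epsilon\in[M_0\epsilon_n,1]$ and a count vector $\bn$.

\emph{Typicality.} Under $\PP_r$, $(q_k)$ is distributed as $(\Gamma_k/\sum_l\Gamma_l)$, where the $\Gamma_k$ are independent unit-rate gamma variables with shapes $n_k+1(k=K)$. Let $D=\sum_k|\Gamma_k-n_k|$. Then $\sum_k|q_k-n_k/n|\le2D/n$ and $\E D\le1+\sum_k\sqrt{n_k}$. Symmetrizing each summand with an independent copy $\Gamma_k'$ gives, for $0<t<1$,
\[
\E e^{t(D-\E D)}\le\prod_k\E\cosh\{t(\Gamma_k-\Gamma_k')\}=(1-t^2)^{-(n+1)}.
\]
Taking $t=\epsilon/32$ and using \eqref{eq:dev}, we get $\PP_r\{\max(\Delta_1,\Delta_2,\Delta_3)>\epsilon\}\le e^{-cn\epsilon^2}$ for every $r$.

\emph{A binary test.} By Assumption N there is a $k_*$ with $\eta\le u_{k_*}\le1-\eta$, and then $c\le\Lambda_{0k_*}\le C$. Let $\pi_{r,t}(x)=1-\exp\{-te^{r(x)}\}$ and $\pi_0=\pi_{r_0,\Lambda_{0k_*}}$. We identify $\pi_{r,t}$ with the law of $(X_1,1(Z_1\le t))$. The link is increasing and $\pi_0$ is bounded away from $0$ and $1$, so pointwise
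\begin{equation}\label{eq:sep}
|\pi_{r,t}-\pi_0|\ge c\min\{1,|r-r_0+\log(t/\Lambda_{0k_*})|\}.
\end{equation}
In particular $h(\pi_{r,t},\pi_0)\ge c\rho(r)$.

For fixed $r$ the curve $t\mapsto\pi_{r,t}$ is monotone and has $L^1(F_X)$ length one. So $n+1$ Hellinger balls of radius $\sqrt{2/n}$ cover it. Let $c_1$ be a small constant, $M_0\ge1/c_1$ and $\mathcal F=\mathcal F_{c_1\epsilon}$. By (Q2) and \eqref{eq:hel}, the set $\{\pi_{r,t}:r\in\mathcal F,\ \rho(r)>\epsilon,\ t>0\}$ is covered by $(n+1)e^{C_0c_1^2n\epsilon^2}$ Hellinger balls of radius $Cc_1\epsilon$ centered in the set.

We use the Le Cam--Birg\'e test \citep[Appendix D]{gv}: with $m$ iid observations, $p$ can be tested against the ball of radius $h(p,q)/2$ around $q$ with both errors at most $e^{-mh^2(p,q)/8}$. For small $c_1$, the maximum of these tests over the cover is a test $\phi'$, based on $n-1$ observations, of $\pi_0$ against the whole set with both errors at most $e^{-cn\epsilon^2}$.

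\emph{Passing to fixed counts.} Let $\phi=1$ if $m_{k_*}=0$, or if $\phi'$ rejects on $(X_j,1(Y_j\le k_*))_{j\ne i}$ for some $i$. Otherwise let $\phi=0$. Then $\E_{\theta_0}\phi\le(1-\eta)^n+ne^{-cn\epsilon^2}$. Suppose that $Y=Y^{\bn}(Z)$ and $m_{k_*}\ge1$. For the index $i$ of rank $m_{k_*}$ we have $1(Y_j\le k_*)=1(Z_j\le Z_i)$ for all $j$. Take a union bound over $i$ and condition on $Z_i$. For $r\in\mathcal F$ with $\rho(r)>\epsilon$, this gives
\[
\PP_r(\phi=0)\le n\sup_t\pi_{r,t}^{\otimes(n-1)}(\phi'=0)\le ne^{-cn\epsilon^2}.
\]
Together with typicality and the bound on $\Pi_r(\mathcal F^c)$, we obtain $\int\PP_r(\Delta>\epsilon,\phi=0)\,\Pi_r(dr)\le e^{-cn\epsilon^2}$ uniformly in $\bn$. Lemma~\ref{lem:change} and the Cauchy--Schwarz inequality give
\[
\E_{\theta_0}\big\{1_\sE(1-\phi)\,\sI[\bar\Theta\,1(\Delta>\epsilon)]\big\}\le e^{Cn\epsilon_n^2-cn\epsilon^2/2}.
\]
Take $M_0$ large, apply Markov's inequality, and sum the failure probabilities over $\epsilon=2^jM_0\epsilon_n\le1$. Monotonicity in $\epsilon$ covers the intermediate values.\qed

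\paragraph{Proof of Lemma~\ref{lem:thick}.} Fix $\beta$ and recenter by $\log(b/\beta)$. On $\sN_\beta$ we have $\Theta\ge(Cn)^{-\bar a}$. Let $L$ be the average of the likelihood ratio $d\PP_r/d\PP_{r_0}$ over the prior conditioned on $\sN_\beta$. Then
\[
\sI[1_{\sN_\beta}1_{\mathcal G_\beta}]=\Pi_r(\sN_\beta)\,\E_{r_0}(L\,1_{\mathcal G_\beta}\mid X,Z\in\sC).
\]
By Jensen's inequality and a direct integration,
\[
\E_{r_0}L^{-1}\le\sup_{r\in\sN_\beta}\Big\{\int\frac{dF_X}{1-(1-e^{r-r_0})^2}\Big\}^n\le e^{C_1n(s+\epsilon_n)^2}.
\]
Let $\mathcal B$ be the event that $\mathcal G_\beta$ fails or $L<e^{-(C_1+4)n(s+\epsilon_n)^2}$. By \eqref{eq:dev} and Markov's inequality, $\PP_{r_0}(\mathcal B)\le(2n+1)e^{-4n\epsilon_n^2}$. Apply Lemma~\ref{lem:change} with a point mass at $r_0$ as the prior and $f=1_{\mathcal B}$. It shows that the probability that $\sE$ holds and $\PP_{r_0}(\mathcal B\mid X,Z\in\sC)>1/2$ is at most $(4n+2)e^{-3n\epsilon_n^2}$. A union bound over $\beta$ and (Q1) finish the proof.\qed

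\paragraph{Proof of Lemma~\ref{lem:pen}.} Work on $\sE$ and on the event of Lemma~\ref{lem:thick} with $r_1=r_0$. For part (i) we recenter by $\log(b/\beta)$, and for part (ii) by $c(r)$. If $\Delta\le\epsilon$ and $\epsilon\ge\delta$, the definition of $\Delta_1$ and the argument for \eqref{eq:u} give
\begin{equation}\label{eq:typ}
\sum_if_i^2\le4n\epsilon^2,\qquad\sqrt{S(\tau_J)}\le\sqrt{p_K}+C\epsilon.
\end{equation}

\emph{Case (b).} Here $t_0:=\Lambda_{0J}\in[c,C]$, and $W_k\ge cn$ for $k\le J$. Let $\Phi_*$ be the minimum over $\beta>0$ of
\[
\Phi(\beta)=\beta t_0+\sum_{k\le J}a_k\log(1+W_k/\beta).
\]
Then $\Phi_*\le\Phi(A)\le C\sqrt{An}\le Cn\sqrt\delta$. Since $t_0-A/\beta\le\Phi'(\beta)\le t_0$, the minimizer is at most $A/t_0$. Rounding it up gives an integer $\beta\le1+A/t_0\le n$ with $\Phi(\beta)\le\Phi_*+t_0$. On $\sN_\beta\cap\mathcal G_\beta$ we have $\tau_J\le t_0+C\epsilon_n$ and $V_k\le e^{C_0\epsilon_n}W_k$. So $\Psi\le\Phi_*+C(1+A\epsilon_n)$ there, and Lemma~\ref{lem:thick} gives (i).

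For (ii), \eqref{eq:typ} and $w_i-v_i\le f_iw_i$ give $\tau_J\ge t_0e^{-x}$ and $V_k\ge W_ke^{-x}$ with $x=C\epsilon$, provided that $\epsilon_*$ is small. Using $\log(1+e^{-2x}z)\ge\log(1+z)-2x$, we get, with $\beta=be^{-c(r)}$,
\begin{equation}\label{eq:phi}
\Psi\ge\Phi(\beta e^{-x})-2xA\ge\Phi_*-CA\epsilon.
\end{equation}

\emph{Case (a).} Let $z=A/n+\epsilon_n^2\le\delta^2$ and $\ell_0=\ell(p_K+z)$, and set
\[
\Phi_*=\sum_{k\le J}a_k\log\{\ell_0(u_k+z)/z\}\le nz\log\{2\ell(z)/z\}\le Cn\sqrt\delta.
\]
Take $\beta=\lceil nz/\ell_0\rceil\le2nz/\ell_0$. For $r\in\sN_\beta$ we have $V(j)\ge c(n-j+1)$. By \eqref{eq:E}, $V_k\le Cn(u_k+z)$ and $\max(n_K,nz)\ge cn(p_K+z)$. So the second sum in \eqref{eq:psi} is at most $\Phi_*+CA$. The first is at most
\[
\sum_{j\le nz}\log(1+Cnz/j)+C\beta\sum_{\max(n_K,nz)<j\le n}\frac1j\le Cnz+C\beta\ell_0\le Cnz.
\]
Lemma~\ref{lem:thick} now gives (i).

For (ii), put $y=\epsilon^2/z\ge1$. We use the inequality $\ell(t)\le y'\ell(y't)$, valid for $y'\ge1$. For small $\epsilon_*$, \eqref{eq:typ} and Assumption N give $S(\tau_J)\le\min\{1-\eta,C(p_K+\epsilon^2)\}$. Hence $\tau_J\ge c\,\ell(p_K+\epsilon^2)\ge c\ell_0/y$.

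Let $\mathcal K=\{k\le J:u_k\ge32\epsilon^2\}$. For $k\in\mathcal K$ we have $n-m_k\ge nu_k/4$, while at most $nu_k/8$ indices have $f_i=1$. So $V_k\ge cn(u_k+z)$. With $\beta=be^{-c(r)}$, the bound $A\le nz$ gives $\beta\tau_J\ge\sum_{\mathcal K}a_k\log\{\beta\tau_J/(nz)\}$. This eliminates $\beta$:
\[
\Psi\ge\sum_{k\in\mathcal K}a_k\log\frac{V_k\tau_J}{nz}\ge\sum_{k\in\mathcal K}a_k\log\frac{\ell_0(u_k+z)}z-A\log(Cy).
\]
For $k\notin\mathcal K$ we have $u_k+z\le33yz$, and therefore $\ell_0\le\ell(z)\le33y\,\ell(u_k+A/n)$. These $k$ contribute at most $2A\log(33y)+A_*$ to $\Phi_*$. Thus $\Psi\ge\Phi_*-A_*-3A\log(Cy)$. Finally, $A_*\le n\delta\epsilon$ and $A\log(Cy)\le Cnz\sqrt y\le Cn\delta\epsilon$.\qed

\paragraph{Proof of Lemma~\ref{lem:cut}.} Under $r_0$, the conditional density of $S(Z_1)$ given $X_1=x$ is
\[
\kappa(u,x)=\frac{w(x)e^{-tw(x)}}{\int we^{-tw}dF_X},\qquad u=S(t).
\]
It satisfies $\int\kappa(u,x)F_X(dx)=1$ and $|\partial_u\log\kappa|\le e^{2B}/u$. In particular $\kappa$ varies by a bounded factor on $[u/2,u]$, so $\sup_u\sqrt u\,\kappa(u,x)\le C\int_0^1\kappa(u,x)u^{-1/2}du$. Hence
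\[
\max_k\Big|\int_{u_k}^{u_k'}\kappa(u,x)\,du\Big|\le C\epsilon\int_0^1\kappa(u,x)u^{-1/2}du.
\]
Integrating over $x$ gives the bound on $\dks$.

Let $\iota$ be the piecewise linear map on $[0,1]$ with $\iota(u_k)=u_k'$ for $k=0,\dots,K$. The inequality $|\iota(u)-u|\le2\epsilon\sqrt u+\epsilon^2$ holds at the knots, and hence everywhere by concavity of the right side. Moreover,
\[
p_{\theta_0}(k\mid x)=\int_{u_k}^{u_{k-1}}\kappa(u,x)\,du,\qquad
p_{\theta'}(k\mid x)=\frac{p_k'}{p_k}\int_{u_k}^{u_{k-1}}\kappa\{\iota(u),x\}\,du.
\]
The two properties of $\kappa$ give $\int|\kappa(u',x)-\kappa(u,x)|F_X(dx)\le C\min(1,|u'-u|/u)$. Therefore
\[
d(\theta',\theta_0)\le\sum_k|p_k'-p_k|+C\int_0^1\min\Big(1,\frac{2\epsilon}{\sqrt u}+\frac{\epsilon^2}u\Big)du\le\sum_k|p_k'-p_k|+C\epsilon,
\]
because the last integrand is at most $3\epsilon/\sqrt u$.\qed

\end{document}
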